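\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sspa}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rrel}{R^{\mathrm{rel}}}
\newcommand{\RLP}{R^{\mathrm{LP}}}
\newcommand{\Rpoly}{R^{\mathrm{poly}}}
\newcommand{\pmin}{p_{\min}}

\title{Whittle's Bound Survives Linearly Many Levels of the LP Hierarchy in Average-Reward Restless Bandits}
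\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far Whittle's linear programming (LP) bound can be tightened for average-reward restless bandits with $N$ identical arms. Hong, Xie, Chen and Wang showed that it exceeds the optimal reward by $\Omega(1/\sqrt N)$ on a large class of locally unstable instances. We show that two standard ways of tightening the bound inherit this gap up to very high order. First, for almost every transition kernel and every reward function, the first $cN$ levels of the Bertsimas--Ni\~no-Mora hierarchy have \emph{exactly} the value of Whittle's bound, although level $N$ is exact. Second, for almost every locally unstable instance, polynomial value functions need degree $\Theta(\sqrt N)$ to recover a constant fraction of the gap. This lower bound on the degree also covers sum-of-squares relaxations. Under a controllability condition, the improvement at degree $d\ge2$ is $\Theta(\min\{d,\sqrt N\}/N)$. The first result rests on a formal stationary law with negative variance in the unstable directions, which we construct with Siegel's linearization theorem. A four-state example shows that ``almost every'' cannot be replaced by ``every''.
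\end{abstract}

\section{Introduction}

In a restless bandit (RB), a controller runs $N$ Markov decision processes, called arms, and must activate exactly $\alpha N$ of them in each period. Whittle \cite{Whi} relaxed this constraint so that it holds only on average. The value $\Rrel$ of the resulting LP bounds the optimal long-run reward per arm, $R^*(N)$, from above. It is the usual benchmark in proofs of asymptotic optimality \cite{WW,GGY,HXCW,GN,HZXCW}.

A guarantee proved against a benchmark can be no better than the benchmark. Hong, Xie, Chen and Wang \cite{HXCW} identified \emph{local stability} as the property that governs the accuracy of $\Rrel$. For aperiodic, unichain and non-degenerate arms that are locally stable, their two-set policy comes within $O(e^{-CN})$ of $\Rrel$. For a class that they call regular unstable, they proved
\begin{equation}\label{eq:known}
\Rrel-R^*(N)=\Omega(1/\sqrt N).
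\end{equation}
As they point out, this is a statement about one particular upper bound.

Tighter upper bounds have long been available. Bertsimas and Ni\~no-Mora \cite{BNM} introduced a hierarchy of $N$ linear programs whose $k$-th level tracks the joint law of $k$ arms. Its first level is Whittle's LP, its last level is exact, and its second level gave strong bounds in their experiments. One can also use approximate linear programming \cite{SS,dFVR} with value functions that couple several arms. Since \eqref{eq:known} is caused by fluctuations of central-limit size, one might expect a bound that tracks a few moments to remove it. How many arms must a relaxation look at jointly before it detects the cost of local instability?

\subsection*{Our contributions}

We answer this question, up to constant factors, for both families of bounds. Let $\RLP_k(N)$ be the value of level $k$ of the hierarchy.

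\begin{theorem*}[Informal version of Theorem~\ref{thm:lp} and Corollary~\ref{cor}]
For almost every transition kernel there is $c>0$ such that, for every reward function,
\[
\RLP_k(N)=\Rrel\qquad\text{for all }1\le k\le cN.
\]
\end{theorem*}

Thus, on almost every locally unstable instance, the lower bound \eqref{eq:known} extends from the first level to a constant fraction of all levels, with no loss. The linear range is the largest possible.

The proof starts from the moment equations of the locally optimal policy. When this policy is unstable, the equations still have a stationary solution, but its variance is negative and of order $1/N$. We show that no set of $cN$ arms can reveal this defect. Solving the equations to all orders leads to a small-divisor problem, which accounts for the exceptional null set.

Next, let $\Rpoly_d(N)$ be the best bound certified by a value function that is a polynomial of degree $d$ in the empirical state distribution. This bound is at least as tight as $\RLP_d(N)$, and it does rule out negative variances.

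\begin{theorem*}[Informal version of Theorem~\ref{thm:poly}]
For almost every locally unstable RB, degree $d=\Omega(\sqrt N)$ is necessary and sufficient for $\Rrel-\Rpoly_d(N)=\Omega(1/\sqrt N)$. If the RB is also locally controllable, then
\[
\Rrel-\Rpoly_d(N)=\Theta\big(\min\{d,\sqrt N\}/N\big)\qquad\text{uniformly in }d\ge2.
\]
\end{theorem*}

Both results concern a fixed arm as $N$ grows, and both apply to an explicit arm with three states. They describe the strength of relaxations and do not assert computational hardness. For a fixed arm, $R^*(N)$ can be computed in time polynomial in $N$ from the state counts.

\subsection*{Other related work}

The closest result is \eqref{eq:known}, which treats $k=1$. Yan, Wang and Ying \cite{YWY} prove a gap of the same order for the first-level LP of a degenerate finite-horizon RB. Worst-case gaps for Whittle's LP appear in \cite{GMS}. Adelman and Mersereau \cite{AM} and Brown and Zhang \cite{BZ} compare the Lagrangian bound with additively separable value functions, which is the analogue of our case $d=1$. The latter paper shows that the two bounds are often close or equal. We know of no earlier lower bound on the level or degree needed for a fixed arm.

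Several ingredients are borrowed. The local linearity of the mean dynamics comes from \cite{GGY,HXCW}, and Lemma~\ref{lem:step} uses the align-and-steer idea of Yan \cite{Yan}. Fooling a hierarchy by evaluating a moment formula outside its probabilistic range goes back at least to Grigoriev \cite{Gri}. The induction in Lemma~\ref{lem:pos} is modeled on proofs of the Lov\'asz local lemma and Dobrushin's criterion; see \cite{ScSo}. Lemma~\ref{lem:net} uses a restricted-range argument for weighted polynomials, as in \cite{MS}.

\subsection*{Paper organization}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:relax} defines the relaxations and assumptions. Section~\ref{sec:results} states the results. Sections~\ref{sec:lp} and~\ref{sec:poly} prove the two theorems, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves that the main assumptions hold almost everywhere.

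\section{Problem setup}\label{sec:setup}

An arm has a state space $\sspa$ of size $n\ge2$ and actions $\{0,1\}$. Let $\cE=\sspa\times\{0,1\}$, and let $a(e)$ be the action of the pair $e\in\cE$. An arm with pair $e$ earns $r(e)$ and moves to state $s$ with probability $P(e,s)$, independently of the other arms. Exactly $\alpha N$ arms must take action $1$ in each period. Here $\alpha\in(0,1)$ is fixed, and $N$ ranges over the positive integers for which $\alpha N$ is an integer. Let $R^*(N)$ be the largest long-run average reward per arm over all policies and initial states.

\textbf{Scaled count vectors.} Distributions are row vectors and functions are column vectors. We view $P$ as an $\cE\times\sspa$ matrix. The state marginal of $y\in\R^{\cE}$ is $\bar y=yJ$, where $J((s,a),s')=\mathbb{I}\{s=s'\}$. Define
\[
\cY=\{y\in\Delta(\cE):ya=\alpha\},\qquad \cY_N=\cY\cap\tfrac1N\Z^{\cE},\qquad \cX_N=\Delta(\sspa)\cap\tfrac1N\Z^{\sspa}.
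\]
If the current scaled state-action counts are $y\in\cY_N$, the next scaled state counts $X'\in\cX_N$ satisfy
\begin{equation}\label{eq:noise}
\E_yX'=yP,\qquad \E_y|X'-yP|^2\le1/N.
\end{equation}

\textbf{Additional notation.} We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-one column vector, and $\delta_i$ for a unit row vector. Let $H=\{z\in\R^{\sspa}:z\one=0\}$ and $\pmin=\min_{e,s}P(e,s)$. For an integer vector $m$, let $\|m\|=\sum_i|m_i|$ and $\lambda^m=\prod_i\lambda_i^{m_i}$. Exponentials and logarithms of vectors are entrywise. The positive constants $c,C$ may depend on the instance and change from line to line. They never depend on $N$, $k$ or $d$.

\section{Relaxations}\label{sec:relax}

\subsection{LP relaxation and assumptions}

Whittle's bound is
\begin{equation}\label{eq:LP}\tag{LP}
\Rrel=\max\{yr:\ y\in\cY,\ yP=\bar y\}.
\end{equation}
Fix an optimal solution $y^*$, with support $\cE^*$ and state marginal $\mu^*$.

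\begin{assumption}[Non-degeneracy]\label{as:nd}
There is a state $\tilde s$ at which $y^*$ uses both actions. At every other state $s$, it uses exactly one action $a_s$.
\end{assumption}

For $x\in\R^{\sspa}$, let $xM$ be the unique vector supported on $\cE^*$ that has state marginal $x$ and active mass $\alpha\,x\one$. This linear map is the LP-Priority rule of \cite{GGY,HXCW}, extended to all $x$ by allowing negative entries. It satisfies
\begin{equation}\label{eq:M}
MJ=I,\qquad M\one=\one,\qquad Ma=\alpha\one,\qquad \mu^*M=y^*.
\end{equation}
Let $\Phi=MP$, the matrix called $\Phi_0$ in \cite{HXCW}. Then $\Phi\one=\one$ and $\mu^*\Phi=\mu^*$. Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $\Phi$ with one copy of $1$ removed; they are its eigenvalues on $H$. The RB is \emph{locally stable} if all $|\lambda_i|<1$, and \emph{locally unstable} if some $|\lambda_i|>1$.

\begin{assumption}[Diophantine spectrum]\label{as:dio}
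The $\lambda_i$ are nonzero, and there are $c_1,\tau>0$ such that $|\lambda^m-1|\ge c_1\|m\|^{-\tau}$ for all $m\in\Z^{n-1}\setminus\{0\}$.
\end{assumption}

\begin{remark}\label{rem:baker}
For nonzero algebraic numbers $\lambda_i$, Baker's theorem \cite[Theorem~3.1]{Bak} gives such a bound for all $m$ with $\lambda^m\ne1$. For rational $P$, Assumption~\ref{as:dio} therefore says only that the $\lambda_i$ are nonzero and multiplicatively independent.
\end{remark}

The last assumption is needed only for the sharp rate at intermediate degrees. For $s\ne\tilde s$, let
\[
u_s=\delta_{(s,1-a_s)}-\delta_{(s,a_s)}+\delta_{(\tilde s,a_s)}-\delta_{(\tilde s,1-a_s)}.
\]
This vector exchanges actions between states $s$ and $\tilde s$. It changes neither the state marginal nor the active mass.

\begin{assumption}[Local controllability]\label{as:ctrl}
Every vector in $H$ is a finite nonnegative combination of the vectors $u_sP\Phi^j$, with $s\ne\tilde s$ and $j\ge0$.
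\end{assumption}

\subsection{The LP hierarchy}

For $1\le k\le N$, the variables of level $k$ are symmetric functions $q_j:\cE^j\to[0,\infty)$ for $0\le j\le k$, with $q_0=1$. The function $q_j$ stands for the stationary joint law of $j$ arms. We define $\RLP_k(N)$ as the maximum of $q_1r$ subject to
\begin{align}
\sum_e q_{j+1}(e_1,\dots,e_j,e)&=q_j(e_1,\dots,e_j), && j<k,\label{eq:cons}\\
(N-j)\sum_e a(e)\,q_{j+1}(e_1,\dots,e_j,e)&=\Big(\alpha N-\sum_{i\le j}a(e_i)\Big)q_j(e_1,\dots,e_j), && j<k,\label{eq:budget}\\
q_jP^{\otimes j}&=q_jJ^{\otimes j}, && j\le k.\label{eq:flow}
\end{align}
This is the average-reward form of the hierarchy in \cite{BNM}, with all Sherali--Adams products \cite{SA} of the budget constraint included. Symmetry loses nothing, because a solution can be averaged over permutations of the arms. Level $1$ is \eqref{eq:LP}. Level $N$ is the occupation-measure LP of the $N$-armed problem, so its value is $R^*(N)$.

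\subsection{Polynomial value functions}

For $d\ge1$, define
\begin{equation}\label{eq:poly}
\Rpoly_d(N)=\inf_{\deg V\le d}\ \max_{y\in\cY_N}\big\{yr+\E_yV(X')-V(\bar y)\big\},
\end{equation}
where $V$ ranges over real polynomials. Symmetrization shows that the value is unchanged if $V$ ranges instead over all sums of functions of at most $d$ arms each.

By LP duality, $\Rpoly_d(N)$ is the largest expected reward of a probability distribution on budget-feasible state-action vectors that is stationary for every test function of degree at most $d$. The symmetrized marginals of such a distribution satisfy \eqref{eq:cons}--\eqref{eq:flow}. Hence
\[
R^*(N)\le\Rpoly_d(N)\le\RLP_d(N)\le\Rrel\qquad(d\le N).
\]
More generally, consider any relaxation that imposes stationarity up to degree $d$, and whose other constraints hold for every distribution on budget-feasible vectors. Its value is at least $\Rpoly_d(N)$. This class includes the moment, or sum-of-squares, relaxations of degree $d$.

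\section{Main results}\label{sec:results}

\subsection{Lower bounds on the level and the degree}

Our first theorem shows that the hierarchy stays at Whittle's bound for linearly many levels.

\begin{theorem}\label{thm:lp}
Suppose Assumption~\ref{as:nd} holds, and either the RB is locally stable or Assumption~\ref{as:dio} holds. Then there is $c>0$, depending only on $P$, $\alpha$ and $y^*$, such that
\[
\RLP_k(N)=\Rrel\qquad\text{whenever }1\le k\le cN.
\]
\end{theorem}

Our second theorem quantifies the improvement obtained from polynomials.

\begin{theorem}\label{thm:poly}
Suppose $\pmin>0$ and Assumption~\ref{as:nd} holds.
\begin{enumerate}
\item[(a)] If $y^*$ is the unique solution of \eqref{eq:LP} and the RB is locally unstable, then
\[
\Rrel-\Rpoly_d(N)\ge c\min\{d,\sqrt N\}/N\qquad\text{for all }d\ge2.
\]
\item[(b)] If $\lambda_i\lambda_j\ne1$ for all $i,j$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that
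\[
\Rrel-\Rpoly_d(N)\le\epsilon/\sqrt N\qquad\text{whenever }1\le d\le c_\epsilon\sqrt N.
\]
\item[(c)] If Assumption~\ref{as:ctrl} holds, then
\[
\Rrel-\Rpoly_d(N)\le C\min\{d,\sqrt N\}/N\qquad\text{for all }d\ge1.
\]
\end{enumerate}
\end{theorem}

For large $d$, part (a) recovers \eqref{eq:known} in the case of positive kernels. Its new content is the dependence on $d$.

\subsection{Discussion of the assumptions}

The assumptions behind our lower bounds exclude only a null set of kernels.

\begin{proposition}\label{prop:generic}
Fix $\sspa$ and $\alpha$. For Lebesgue-almost every $P$, we have $\pmin>0$, and every vertex $y^*$ of the feasible set of \eqref{eq:LP} satisfies Assumptions~\ref{as:nd} and~\ref{as:dio}.
\end{proposition}

\begin{corollary}\label{cor}
Fix $\sspa$ and $\alpha$. For almost every $P$ there is $c>0$ such that $\RLP_k(N)=\Rrel$ for every $r$ and all $k\le cN$. If moreover \eqref{eq:LP} has a unique solution and the RB is locally unstable, then there is $c'>0$ such that
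\[
\RLP_k(N)-R^*(N)\ge\frac{c'}{\sqrt N}\quad(k\le cN),\qquad
\Rpoly_d(N)-R^*(N)\ge\frac{c'}{\sqrt N}\quad(d\le c'\sqrt N).
\]
\end{corollary}

\begin{proof}
Every $r$ has an optimal vertex, and there are finitely many vertices, so Theorem~\ref{thm:lp} gives the first claim. Theorem~\ref{thm:poly}(a) gives $\Rrel-R^*(N)\ge c_2/\sqrt N$ for some $c_2>0$. Assumption~\ref{as:dio} implies $\lambda_i\lambda_j\ne1$, so we may apply Theorem~\ref{thm:poly}(b) with $\epsilon=c_2/2$.
\end{proof}

The next proposition shows that the hypotheses can hold together, and that Theorem~\ref{thm:lp} needs some arithmetic condition.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] There is a locally unstable three-state RB to which Theorem~\ref{thm:lp} and all parts of Theorem~\ref{thm:poly} apply. For this RB, $\RLP_k(N)<\Rrel$ once $k>1+\frac37(N-1)$.
\item[(b)] There is a four-state RB, regular unstable in the sense of \cite{HXCW}, for which $\RLP_2(N)<\Rrel$ for every $N$.
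\end{enumerate}
\end{proposition}

\section{Analysis of the LP hierarchy (Proof of Theorem~\ref{thm:lp})}\label{sec:lp}

We must extend $q_1=y^*$ to a feasible point of level $cN$. As a warm-up, we compute the second moments of any such extension. We then state two lemmas, derive the theorem from them, and prove the lemmas.

\subsection{Warm-up: second moments}

Given a feasible point of level $k\ge2$ and functions $\phi,\phi'$ on $\cE$, set
\[
\langle\phi,\phi'\rangle=\frac1N\sum_eq_1(e)\phi(e)\phi'(e)+\frac{N-1}N\sum_{e,e'}q_2(e,e')\phi(e)\phi'(e').
\]
For a true distribution on $N$ arms, this is the expected product of the empirical averages of $\phi$ and $\phi'$.

\begin{lemma}\label{lem:second}
Suppose Assumption~\ref{as:nd} holds, $q_1=y^*$, $\Phi\xi=\lambda\xi$ and $\Phi\xi'=\lambda'\xi'$. Then
\[
(1-\lambda\lambda')\,\langle J\xi,J\xi'\rangle=\frac1N\sum_ey^*(e)\operatorname{Cov}_{P(e,\cdot)}(\xi,\xi').
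\]
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, the right side equals $\langle J\xi,J\xi'\rangle-\langle P\xi,P\xi'\rangle$. By \eqref{eq:cons} and nonnegativity, the form depends only on values on $\cE^*$. By \eqref{eq:budget} with $j=1$, we have $\langle\phi,a-\alpha\one\rangle=0$ for every $\phi$. Since $|\cE^*|=n+1$, \eqref{eq:M} shows that $a-\alpha\one$ spans the kernel of $M$ on functions on $\cE^*$. Both $P\xi-\lambda J\xi$ and $P\xi'-\lambda'J\xi'$ lie in this kernel. Hence $\langle P\xi,P\xi'\rangle=\lambda\lambda'\langle J\xi,J\xi'\rangle$.
\end{proof}

For a positive kernel and a real eigenvalue with $|\lambda|>1$, the lemma gives $\langle J\xi,J\xi\rangle<0$. No distribution on $N$ arms has this property. However, it requires a pairwise correlation of only $-\Theta(1/N)$, whereas $k$ exchangeable arms can have correlation as low as $-1/(k-1)$. This suggests the range $k\le cN$. To establish it, we need to control moments of all orders at once.

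\subsection{A formal stationary law (Proof of Theorem~\ref{thm:lp})}

For $\theta$ near $0$ in $\C^{\sspa}$, define
\[
F(\theta)=M\log(Pe^\theta).
\]
If $y=xM$ belongs to $\cY_N$, independence of the transitions gives $\E_ye^{NX'\theta}=e^{NxF(\theta)}$. A law with moment generating function $e^{N\Lambda(\theta)}$ is therefore formally stationary under the rule $M$ when $\Lambda\circ F=\Lambda$.

\begin{lemma}[Invariant generating function]\label{lem:inv}
Under the hypotheses of Theorem~\ref{thm:lp}, there is a function $\Lambda$, holomorphic near $0$ and real on real vectors, such that for small $\theta$ and $t$,
\[
\Lambda(\theta)=\mu^*\theta+O(|\theta|^2),\qquad \Lambda(\theta+t\one)=\Lambda(\theta)+t,\qquad \Lambda(F(\theta))=\Lambda(\theta).
\]
\end{lemma}

The function $\Lambda$ need not be convex, so $e^{N\Lambda}$ need not come from a probability distribution. The next lemma supplies the positivity that we need.

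\begin{lemma}[Positivity up to linear order]\label{lem:pos}
Let $\Psi$ be holomorphic near $\one\in\C^{\cE^*}$ and real on real vectors, with $\partial_e\Psi(\one)>0$ for every $e$. There is $c>0$ such that, for every $N$, all partial derivatives of $e^{N\Psi}$ at $\one$ of order at most $cN$ are positive.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
For $z$ near $\one\in\C^{\cE^*}$, let $\Psi(z)=\Lambda(M\log z)$ and $G(z)=e^{N\Psi(z)}$. Define
\[
q_j(e_1,\dots,e_j)=\frac{\partial_{e_1}\cdots\partial_{e_j}G(\one)}{N(N-1)\cdots(N-j+1)}\qquad\text{on }(\cE^*)^j,
\]
and let $q_j=0$ elsewhere. These functions are symmetric, and $q_0=1$. Since $\nabla\Psi(\one)=\mu^*M=y^*$, we have $q_1=y^*$. By Lemma~\ref{lem:pos}, $q_j\ge0$ for $j\le cN$, where we may take $c\le1$.

By \eqref{eq:M} and Lemma~\ref{lem:inv}, multiplying each $z_e$ by $e^{ta(e)}$ multiplies $G$ by $e^{t\alpha N}$. Differentiating at $t=0$ gives
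\[
\sum_ea(e)\,z_e\,\partial_eG(z)=\alpha N\,G(z).
\]
Applying $\partial_{e_1}\cdots\partial_{e_j}$ and setting $z=\one$, we obtain
\[
\sum_ea(e)\,\partial_{e_1}\cdots\partial_{e_j}\partial_eG(\one)=\Big(\alpha N-\sum_{i\le j}a(e_i)\Big)\partial_{e_1}\cdots\partial_{e_j}G(\one),
\]
which is \eqref{eq:budget}. The same calculation with $(\one,1)$ in place of $(a,\alpha)$ gives \eqref{eq:cons}.

Finally, restrict $P$ and $J$ to the rows in $\cE^*$. For $w$ near $\one\in\C^{\sspa}$,
\[
G(Pw)=e^{N\Lambda(F(\log w))}=e^{N\Lambda(\log w)}=G(Jw).
\]
Both $P$ and $J$ are linear and send $\one$ to $\one$. Differentiating $j$ times at $w=\one$ therefore gives \eqref{eq:flow}. Thus $q$ is feasible and has value $y^*r=\Rrel$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inv}}

We use Siegel's theorem \cite{Sie} in several variables. The following form is a special case of Brjuno's theorem \cite{Brj}; see \cite[Theorem~1.2]{Rai}.

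\begin{theorem*}[Siegel, Brjuno]
Let $f$ be a holomorphic map near $0\in\C^{p}$ with $f(0)=0$. Suppose its derivative at $0$ is diagonalizable, with nonzero eigenvalues $\lambda_1,\dots,\lambda_p$. Suppose also that, for some $c,\tau>0$, we have $|\lambda^m-\lambda_i|\ge c\|m\|^{-\tau}$ for all $i$ and all $m\in\Z_{\ge0}^p$ with $\|m\|\ge2$. Then there is a local biholomorphism $\chi$ with $\chi(0)=0$ and $f(\chi(\zeta))=\chi(\lambda_1\zeta_1,\dots,\lambda_p\zeta_p)$.
\end{theorem*}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
We have $F(\theta+t\one)=F(\theta)+t\one$ and $F(\theta)=\Phi\theta+O(|\theta|^2)$. Let $W=\{\theta\in\C^{\sspa}:\mu^*\theta=0\}$. For $\theta\in W$, write
\[
F(\theta)=f(\theta)+b(\theta)\one,\qquad b(\theta)=\mu^*F(\theta),\quad f(\theta)\in W.
\]
Since $\mu^*\Phi=\mu^*$, we have $b(\theta)=O(|\theta|^2)$. The derivative of $f$ at $0$ is $\Phi|_W$, with eigenvalues $\lambda_1,\dots,\lambda_{n-1}$. It suffices to find a holomorphic $\Lambda_0=O(|\theta|^2)$ on a neighborhood of $0$ in $W$ such that
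\begin{equation}\label{eq:cohom}
\Lambda_0-\Lambda_0\circ f=b.
\end{equation}
Indeed, $f$ and $b$ are real on real vectors, so we may average $\Lambda_0(\theta)$ with $\overline{\Lambda_0(\bar\theta)}$ to make it real there. Then $\Lambda(\theta+t\one)=\Lambda_0(\theta)+t$, for $\theta\in W$, has all the stated properties.

If the RB is locally stable, $f$ is a strict contraction near $0$ in a suitable norm. The series $\Lambda_0=\sum_{j\ge0}b\circ f^{\circ j}$ then converges uniformly near $0$ and solves \eqref{eq:cohom}.

Now suppose Assumption~\ref{as:dio} holds. Applying it to $\delta_i-\delta_j$ shows that the eigenvalues are distinct. The identity $|\lambda^m-\lambda_i|=|\lambda_i|\,|\lambda^{m-\delta_i}-1|$ verifies the remaining hypothesis of the Siegel--Brjuno theorem. Expand $b(\chi(\zeta))=\sum_{\|m\|\ge2}b_m\zeta^m$, and set
\[
\Lambda_0(\chi(\zeta))=\sum_{\|m\|\ge2}\frac{b_m}{1-\lambda^m}\,\zeta^m.
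\]
The factors $1/|1-\lambda^m|$ grow at most polynomially, so this series converges near $0$. It solves \eqref{eq:cohom} term by term.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pos}}

\begin{proof}
Let $2\epsilon=\min_e\partial_e\Psi(\one)$. Cauchy's estimates give $A,B>0$ such that $|\partial^l\partial_e\Psi(\one)|\le A\,l!\,B^{\|l\|}$ for all $e$ and all multi-indices $l$. Let $c=\epsilon^2/(B(A+\epsilon))$, and write $G_m=\partial^me^{N\Psi}(\one)$. We prove by induction on $\|m\|\le cN$ that
\[
G_{m+\delta_e}\ge\epsilon N\,G_m>0\qquad\text{for every }e.
\]
Since $G_0>0$, the induction hypothesis gives $0<G_{m-l}\le(\epsilon N)^{-\|l\|}G_m$ for $0\le l\le m$. Moreover,
\[
\sum_{\|l\|=j}\binom ml\,l!\le\sum_{\|l\|=j}m^l\le\|m\|^j.
\]
Leibniz's rule, applied to $\partial_ee^{N\Psi}=N(\partial_e\Psi)e^{N\Psi}$, now yields
\[
G_{m+\delta_e}=N\sum_{l\le m}\binom ml\,\partial^l\partial_e\Psi(\one)\,G_{m-l}
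\ge NG_m\Big(2\epsilon-A\sum_{j\ge1}\Big(\frac{B\|m\|}{\epsilon N}\Big)^j\Big).
\]
The ratio of the geometric series is at most $\epsilon/(A+\epsilon)$, so its sum is at most $\epsilon/A$. This completes the induction.
\end{proof}

\section{Analysis of polynomial bounds (Proof of Theorem~\ref{thm:poly})}\label{sec:poly}

Throughout this section, $\pmin>0$ and Assumption~\ref{as:nd} holds. We first rewrite \eqref{eq:poly} as a drift inequality, and prove part (a) with a polynomial that smooths an absolute value at scale $1/d$. For parts (b) and (c), we show that the drift inequality forces any polynomial to grow at most linearly in directions that the system can reach cheaply. Bernstein's inequality then limits its curvature to $O(d)$ in those directions.

\subsection{Drift formulation}

LP duality gives a function $f^*$ on $\sspa$ and a scalar $\nu^*$ such that the reduced cost
\[
\ell=\Rrel\one-r+\nu^*(a-\alpha\one)+Jf^*-Pf^*
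\]
is nonnegative and vanishes on $\cE^*$. If $y^*$ is unique, strict complementarity lets us take $\ell>0$ off $\cE^*$, as in \cite{HXCW}. Substituting $V(x)=xf^*-v(x)$ in \eqref{eq:poly} gives
\begin{equation}\label{eq:g}
\Rrel-\Rpoly_d(N)=\sup_{\deg v\le d}g(v),\qquad g(v)=\min_{y\in\cY_N}\big\{y\ell+\E_yv(X')-v(\bar y)\big\}.
\end{equation}

For odd $D$, let $U_D(t)=\sin(D\arcsin t)/(Dt)$. This is an even polynomial of degree $D-1$ with $U_D(0)=1$, and
\begin{equation}\label{eq:U}
|U_D(t)|\le\min\{1,1/(Dt)\}\ \text{ on }(0,1],\qquad U_D(t)\ge2/\pi\ \text{ on }[0,1/D].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:poly}(a)}

\begin{proof}
Take $\xi\in\C^{\sspa}$ with $\Phi\xi=\lambda\xi$, $|\lambda|>1$ and $\max_s|\xi(s)|=1$. It is not constant, because $\Phi\one=\one$. Every $y\in\cY$ satisfies $y=\bar yM+\sum_{s\ne\tilde s}y(s,1-a_s)u_s$. Since $\ell>0$ off $\cE^*$,
\begin{equation}\label{eq:dev}
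|yP\xi-\lambda\bar y\xi|\le C\,y\ell.
\end{equation}

Let $D$ be the largest odd integer not exceeding $\min\{d/2,\sqrt N\}$. Let $\varphi$ be the even polynomial of degree $2D$ with $\varphi(0)=0$ and $\varphi''=DU_D^2$. Then $\psi(\omega)=\varphi(|\omega|)$ is a polynomial of degree $2D$ on $\C=\R^2$. Its Hessian has eigenvalues $\varphi''(t)$ and $\varphi'(t)/t$, where $t=|\omega|$. By \eqref{eq:U}, $\psi$ is nonnegative, convex and $2$-Lipschitz on the unit disc, and its Hessian is at least $2D/5$ on $|\omega|\le1/D$.

Fix $y\in\cY_N$, and put $\omega=yP\xi$ and $W=X'\xi-\omega$. We claim that
\begin{equation}\label{eq:gain}
\E_y\psi(\omega+W)-\psi(\omega/\lambda)\ge cD/N.
\end{equation}
By convexity and radial symmetry, $\psi(\omega/\lambda)\le\psi(\omega)/|\lambda|$.

\textbf{Case 1: $|\omega|\ge1/(2D)$.} Here $\psi(\omega)\ge1/(20D)\ge D/(20N)$. By Jensen's inequality, the left side of \eqref{eq:gain} is at least $(1-1/|\lambda|)\psi(\omega)$.

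\textbf{Case 2: $|\omega|<1/(2D)$.} The Hessian bound gives
\[
\E_y\psi(\omega+W)-\psi(\omega)\ge\frac D5\,\E_y\min\Big\{|W|^2,\frac1{4D^2}\Big\}.
\]
Since $\pmin>0$ and $\xi$ is not constant, $\E_y|W|^2\ge c/N$. Also $\E_y|W|^4\le C/N^2$. By the Paley--Zygmund inequality, $|W|^2\ge c/N$ with probability at least $c$. As $D^2\le N$, this proves \eqref{eq:gain}.

Now let $v(x)=\epsilon\,\psi(x\xi)$. By \eqref{eq:dev} and \eqref{eq:gain},
\[
y\ell+\E_yv(X')-v(\bar y)\ge(1-C\epsilon)\,y\ell+c\epsilon D/N.
\]
Taking $\epsilon=1/C$ and using $D\ge\min\{d,\sqrt N\}/6$ completes the proof.
\end{proof}

\subsection{Statement of supporting lemmas}

Let $H_+\subseteq H$ be the invariant subspace of $\Phi$ for the eigenvalues of modulus greater than $1$.

\begin{lemma}[A priori bounds]\label{lem:apriori}
There are $K,\rho>0$ with the following property. If $g(v)\ge0$, then $g(v)\le K/\sqrt N$, and one can add a constant to $v$ so that:
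\begin{enumerate}
\item[(i)] $v(x)\le K|x-\mu^*|$ for all $x\in\cX_N$.
\item[(ii)] For every $L>0$, all $N\ge N_L$, and all $z\in H_+$ with $|z|\le\rho$,
\[
N^{-(n-1)/2}\sum_{x\in\cX_N:\ |x-\mu^*-z|\le L/\sqrt N}|v(x)|\le C_L\big(|z|+1/\sqrt N\big).
\]
Here $N_L$ and $C_L$ depend only on $L$ and the instance. Under Assumption~\ref{as:ctrl}, the same holds with $H$ in place of $H_+$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Linear growth limits curvature]\label{lem:net}
There are $c_0,C>0$, depending only on the dimension, with the following property. Let $p$ be a real polynomial of degree at most $d$, and let $\delta=c_0/d$. Suppose every point of the unit ball is within distance $\delta$ of a point $x$ with $|p(x)|\le|x|+\delta$. Then, on $|x|\le\delta$,
\[
|p|\le C/d,\qquad|\nabla p|\le C,\qquad|\nabla^2p|\le Cd.
\]
\end{lemma}

We also use the lattice local limit theorem. Let $\kappa_N=\Theta(N^{-(n-1)/2})$ be the volume of a cell of the lattice $N^{-1/2}(\Z^{\sspa}\cap H)$. Let $\Gamma(y)$ be the covariance of $\sqrt NX'$ under $y$; it is linear in $y$ and uniformly positive definite on $H$. Write $\gamma_\Sigma$ for the centered Gaussian density on $H$ with covariance $\Sigma$. Then, uniformly in $y\in\cY_N$ and $x\in\cX_N$,
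\begin{equation}\label{eq:llt}
\mathbb{P}_y(X'=x)=\kappa_N\Big(\gamma_{\Gamma(y)}\big(\sqrt N(x-yP)\big)+o(1)\Big).
\end{equation}
The usual proof by Fourier inversion gives this uniformity. After one coordinate is dropped, each of the finitely many single-arm characteristic functions has modulus at most $e^{-c|t|^2}$ on $[-\pi,\pi]^{n-1}$, because $\pmin>0$. Dominated convergence then applies along any sequence on which $y$ converges.

\subsection{Proof of Theorem~\ref{thm:poly}(c)}

\begin{proof}
Let $\deg v\le d$ and $g(v)\ge0$, and normalize $v$ by Lemma~\ref{lem:apriori}. Since $g(v)\le K/\sqrt N$, we may assume $d\le c\sqrt N$ for a small constant $c$. In particular, $N$ is large.

Apply Lemma~\ref{lem:apriori}(ii) with $L=1$. The sum there has $\Theta(N^{(n-1)/2})$ terms. Hence each $\mu^*+z$ with $z\in H$ and $|z|\le\rho$ is within $1/\sqrt N$ of a point $x$ with $|v(x)|\le C(|x-\mu^*|+1/\sqrt N)$. Lemma~\ref{lem:net} thus applies to a constant multiple of $z\mapsto v(\mu^*+\rho z)$. It gives $|v|\le C/d$, $|\nabla v|\le C$ and $|\nabla^2v|\le Cd$ on the ball of radius $\rho c_0/d$ about $\mu^*$, with derivatives taken along $H$. It follows that
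\begin{equation}\label{eq:quad}
v(x)\le v(\mu^*)+\nabla v(\mu^*)\cdot(x-\mu^*)+Cd\,|x-\mu^*|^2\qquad\text{for all }x\in\cX_N.
\end{equation}
Inside the ball this is Taylor's theorem, and outside it follows from Lemma~\ref{lem:apriori}(i).

Round $y^*$ to some $y\in\cY_N$ with $|y-y^*|\le C/N$. Then $y\ell\le C/N$ and $v(\bar y)\ge v(\mu^*)-C/N$. By \eqref{eq:noise} and \eqref{eq:quad}, $\E_yv(X')\le v(\mu^*)+Cd/N$. Therefore $g(v)\le Cd/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}(b)}

Without Assumption~\ref{as:ctrl}, we can bound the curvature only along $H_+$. We show that this suffices in the central-limit scaling.

\begin{proof}
If the claim fails, there are $\epsilon>0$, a sequence $N\to\infty$, and polynomials $v_N$ of degree at most $d_N=o(\sqrt N)$ with $g(v_N)\ge\epsilon/\sqrt N$. Normalize them by Lemma~\ref{lem:apriori}, and set
\[
V_N(z)=\sqrt N\,v_N(\mu^*+z/\sqrt N),\qquad \mathcal Z_N=\sqrt N(\cX_N-\mu^*).
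\]
Let $\eta_N$ be the measure with mass $\kappa_N(K|z|-V_N(z))\ge0$ at each $z\in\mathcal Z_N$. By Lemma~\ref{lem:apriori}(ii) with $z=0$, these measures are bounded on compact sets. Along a subsequence they converge vaguely to a Radon measure $\eta\ge0$ on $H$. Put $\nu=K|z|\,dz-\eta$. Then
\[
\kappa_N\sum_{z\in\mathcal Z_N}\phi(z)V_N(z)\to\nu(\phi)\qquad\text{for }\phi\in C_c(H).
\]
For any $\phi\ge0$ with $\int|z|\phi<\infty$, the value $\nu(\phi)$ is defined in $[-\infty,\infty)$.

\textbf{Step 1: $\nu$ is affine along $H_+$.} Fix $\phi\in C_c(H)$ and a nonzero $w\in H_+$. Choose $w_N\in N^{-1/2}(\Z^{\sspa}\cap H)$ with $|w_N-w|\le C/\sqrt N$, and consider the polynomial
\[
p_N(t)=\kappa_N\sum_{z\in\mathcal Z_N}\phi(z)V_N(z+tw_N).
\]
Let $B_N=\lfloor\rho\sqrt N/|w|\rfloor$. For integers $|j|\le B_N$, the points $z+jw_N$ with $\phi(z)\ne0$ lie in $\mathcal Z_N$, within a bounded distance of $jw\in H_+$. Lemma~\ref{lem:apriori}(ii) gives $|p_N(j)|\le C(|j|+1)$, where $C$ may now depend on $\phi$ and $w$.

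Since $d_N=o(B_N)$, Lemma~\ref{lem:net} applies to $t\mapsto p_N(B_Nt)/(CB_N)$. It shows that $|p_N''|=O(d_N/B_N)\to0$ on $[-1,1]$. Hence $p_N(1)+p_N(-1)-2p_N(0)\to0$, which means
\[
\nu(\phi(\cdot-w))+\nu(\phi(\cdot+w))=2\nu(\phi).
\]
This also holds for all translates of $\phi$. The continuous function $w\mapsto\nu(\phi(\cdot-w))$ is therefore affine on $H_+$. For $\phi\ge0$ it is at most $K\int|z+w|\phi(z)\,dz$, so its gradient has norm at most $K\int\phi$.

No $\lambda_i$ has modulus $1$, because $\lambda_i\bar\lambda_i\ne1$. Thus $H=H_-\oplus H_+$, where $H_-$ is the stable subspace. Write $z=z_-+z_+$, and normalize Lebesgue measures so that $dz=dz_-dz_+$. We have shown that the distributional gradient of $\nu$ along $H_+$ is a function $\beta(z_-)$ with $|\beta|\le K$. Subtracting $(\beta(z_-)\cdot z_+)\,dz$ from $\nu$ leaves a measure that is invariant under translations in $H_+$. So
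\begin{equation}\label{eq:structure}
\nu=\sigma(dz_-)\,dz_++(\beta(z_-)\cdot z_+)\,dz,\qquad \sigma\le C(1+|z_-|)\,dz_-,
\end{equation}
for a signed Radon measure $\sigma$. The bound on $\sigma$ follows by integrating $\nu\le K|z|\,dz$ over $|z_+|\le1$.

\textbf{Step 2: $\nu$ has positive drift.} Let $\Gamma=\Gamma(y^*)$, and define
\[
(Q\phi)(z')=\int\phi(z)\gamma_\Gamma(z'-z\Phi)\,dz.
\]
Fix $0\le\phi\in C_c(H)$. For large $N$ and $z\in\mathcal Z_N\cap\operatorname{supp}\phi$, the vector $y=(\mu^*+z/\sqrt N)M$ lies in $\cY_N$ and has $y\ell=0$. With $Z'=\sqrt N(X'-\mu^*)$, \eqref{eq:g} gives
\[
K\,\E_y|Z'|-\E_y\big[K|Z'|-V_N(Z')\big]\ge V_N(z)+\epsilon.
\]
Multiply by $\kappa_N\phi(z)$ and sum over $z$. By \eqref{eq:noise} and \eqref{eq:llt}, the first term converges to $K\int|z'|\,Q\phi$. The integrand of the second term is nonnegative. Inserting a compactly supported cutoff and using \eqref{eq:llt} shows that its limit inferior is at least $\eta(Q\phi)$. Hence
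\begin{equation}\label{eq:limitdrift}
\nu(Q\phi)\ge\nu(\phi)+\epsilon\int\phi.
\end{equation}
By monotone convergence, \eqref{eq:limitdrift} extends to Gaussian densities $\phi$. For a density $\phi\in C_c(H)$, it shows that $\eta(Q\phi)<\infty$. Since $Q\phi\ge c\,\gamma_{\Gamma/2}$, we also obtain $\nu(\gamma_{\Gamma/2})>-\infty$.

\textbf{Step 3: contradiction.} Consider the Gaussian chain $Z_{t+1}=Z_t\Phi+W_t$, with independent noise of density $\gamma_\Gamma$. The cross-covariance of its stable and unstable parts evolves by
\[
\Sigma_{-+}\mapsto\Phi_-^\top\Sigma_{-+}\Phi_++\Gamma_{-+},
\]
where $\Phi_\pm$ are the restrictions of $\Phi$ to $H_\pm$. The eigenvalues of the linear part are products $\lambda_i\lambda_j\ne1$, so this map has a fixed point.

Take $Z_0$ to be centered Gaussian with this cross-covariance, with $\Sigma_{--}=\Gamma_{--}/2$, and with $\Sigma_{++}$ large enough that the full covariance is positive definite. Let $\phi_t$ be the density of $Z_t$, and $\phi_{t,-}$ the density of $Z_{t,-}$. By \eqref{eq:structure},
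\[
\nu(\phi_t)=\sigma(\phi_{t,-})+\E\big[\beta(Z_{t,-})\cdot\E[Z_{t,+}\mid Z_{t,-}]\big].
\]
This is finite at $t=0$, because $\phi_0$ and $\gamma_{\Gamma/2}$ have the same stable marginal. The covariance $\Sigma_{--}(t)$ stays bounded and is at least $\Gamma_{--}/2$, while $\Sigma_{-+}$ is constant. Thus $Z_{t,-}$ and $\E[Z_{t,+}\mid Z_{t,-}]=Z_{t,-}\Sigma_{--}(t)^{-1}\Sigma_{-+}$ have bounded first moments. It follows that $\nu(\phi_t)\le C$ for all $t$. But \eqref{eq:limitdrift} gives $\nu(\phi_t)\ge\nu(\phi_0)+\epsilon t$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apriori}}

For distributions $x,\mu$ on $\sspa$, with $\mu\ge\pmin/2$ entrywise, let $h_\mu(x)=\max_s(1-x(s)/\mu(s))$. This function is $C$-Lipschitz in $x$ and vanishes at $\mu$. With $h=h_\mu(x)\in[0,1]$, we can write $x=(1-h)\mu+hx^\circ$ for a distribution $x^\circ$. In particular, $|x-\mu|\le2h$.

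\begin{lemma}[One step of tracking]\label{lem:step}
Let $y\in\cY$ with $\bar y\ge\pmin/2$, and let $x\in\cX_N$. There is $y'\in\cY_N$ with state marginal $x$ such that
\[
|y'-y|\le2h_{\bar y}(x)+C/N,\qquad \E_{y'}h_{yP}(X')\le(1-\pmin)\,h_{\bar y}(x)+C/\sqrt N.
\]
\end{lemma}

\begin{proof}
Write $x=(1-h)\bar y+hx^\circ$ with $h=h_{\bar y}(x)$. Let $y^\circ\in\cY$ activate a fraction $\alpha$ of each entry of $x^\circ$, and set $\hat y=(1-h)y+hy^\circ$. Every entry of $y^\circ P$ is at least $\pmin$, so $\hat yP\ge(1-h+h\pmin)\,yP$ entrywise. Hence $h_{yP}(\hat yP)\le(1-\pmin)h$. Obtain $y'$ by rounding the numbers $N\hat y(s,1)$ up or down while preserving their sum and the state marginal. Both bounds now follow from $|y'-\hat y|\le C/N$ and \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
\textbf{Normalization.} Let $h=h_{\mu^*}$ and $K_0=(2|\ell|+1)/\pmin$. Let $x^\dagger$ maximize $v-K_0h$ over $\cX_N$, and add a constant to $v$ so that the maximum is $0$. This gives (i), and $v(x^\dagger)=K_0h(x^\dagger)\ge0$. Apply \eqref{eq:g} to the vector that Lemma~\ref{lem:step} provides for $y^*$ and $x^\dagger$:
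\[
g(v)+K_0h(x^\dagger)\le2|\ell|\,h(x^\dagger)+K_0(1-\pmin)h(x^\dagger)+C/\sqrt N.
\]
Thus $g(v)+h(x^\dagger)\le C/\sqrt N$. This bounds $g(v)$ and gives $|x^\dagger-\mu^*|\le C/\sqrt N$.

\textbf{A cheap mean-field path.} For small $\rho$ and $z$ as in (ii), we construct $T\ge1$ and $y_0,\dots,y_{T-1}\in\cY$ with $\bar y_{t+1}=y_tP$ and
\begin{equation}\label{eq:path}
|\bar y_0-\mu^*|\le\frac1{\sqrt N},\qquad y_{T-1}P=\mu^*+z,\qquad \sum_{t<T}y_t\ell+\frac T{\sqrt N}\le C\Big(|z|+\frac1{\sqrt N}\Big).
\end{equation}
Suppose first that $z\in H_+$. On this subspace, the negative powers of $\Phi$ decay geometrically. Let $T\ge1$ be minimal with $|z\Phi^{-T}|\le1/\sqrt N$, so that $T\le C(1+\sqrt N|z|)$. Take $y_t=(\mu^*+z\Phi^{t-T})M$. These vectors are nonnegative for small $\rho$, and $y_t\ell=0$.

Under Assumption~\ref{as:ctrl}, fix $T$ such that the vectors $u_sP\Phi^j$ with $j<T$ generate $H$ as a cone. Any $z\in H$ can then be written as $\sum_{s,t}b_{s,t}\,u_sP\Phi^{T-1-t}$ with $0\le b_{s,t}\le C|z|$. Start from $\bar y_0=\mu^*$ and take $y_t=\bar y_tM+\sum_sb_{s,t}u_s$. Again $y_t\ge0$ for small $\rho$, and $y_t\ell\le C|z|$.

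\textbf{Following the path.} Start the $N$-armed system at $X_0=x^\dagger$. At time $t$, choose the state-action counts $Y_t$ by applying Lemma~\ref{lem:step} to $y_t$ and $X_t$. For large $N$, the contraction in that lemma gives $\E|Y_t-y_t|\le C/\sqrt N$, uniformly in $t$. Summing \eqref{eq:g} along the trajectory and using $g(v)\ge0$ and \eqref{eq:path}, we get
\[
\E v(X_T)\ge v(x^\dagger)-\sum_{t<T}\E[Y_t\ell]\ge-C\big(|z|+1/\sqrt N\big).
\]
By (i), $|v(x)|\le2K|x-\mu^*|-v(x)$ on $\cX_N$. Since $\E|X_T-\mu^*|\le|z|+C/\sqrt N$, it follows that
\[
\E|v(X_T)|\le C\big(|z|+1/\sqrt N\big).
\]
Finally, Markov's inequality gives $|Y_{T-1}P-\mu^*-z|\le C/\sqrt N$ with probability at least $1/2$. By \eqref{eq:llt}, each $x$ in the sum in (ii) then has $\mathbb{P}(X_T=x)\ge c_L\kappa_N$ for large $N$. This proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Write $\|q\|_t$ for the maximum of $|q|$ on the ball of radius $t$. The classical inequalities of Chebyshev and Bernstein, applied on line segments, give for every polynomial $q$ of degree at most $D$
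\begin{equation}\label{eq:classical}
\|q\|_1\le8^D\|q\|_{1/4},\qquad \|\nabla^jq\|_{3/4}\le CD^j\|q\|_1\quad(j=1,2).
\end{equation}
Let $w(x)=(1-|x|^2)^{30d}\,U_{2d+1}(|x|)$ and $q=pw$. Both are polynomials of degree at most $63d$. Apply the first inequality to $p(x)U_{2d+1}(|x|)$, whose degree is at most $3d$. For $1/2\le|x|\le1$, this gives
\[
|q(x)|\le(3/4)^{30d}\,8^{3d}\,(16/15)^{30d}\,\|q\|_{1/4}\le\|q\|_{1/4},
\]
because $512\cdot(4/5)^{30}<1$. So $\|q\|_1$ is attained in the ball of radius $1/2$.

Take $c_0\le1/4$. Within distance $\delta$ of the maximizer there is a point $x$ with $|p(x)|\le|x|+\delta$. By \eqref{eq:U}, $|q(x)|\le1/(2d+1)+\delta\le1/d$. The second inequality in \eqref{eq:classical} then gives $\|q\|_1\le1/d+Cc_0\|q\|_1$. For small $c_0$, we conclude that $\|q\|_1\le2/d$.

Since $\|w\|_1\le1$, we now have $|\nabla^jq|\le Cd^{j-1}$ and $|\nabla^jw|\le Cd^j$ on $|x|\le\delta$ for $j=0,1,2$. As $w(0)=1$, a small $c_0$ also ensures $w\ge1/2$ there. The quotient rule for $p=q/w$ finishes the proof.
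\end{proof}

\section{Examples (Proof of Proposition~\ref{prop:examples})}\label{sec:examples}

In both examples we specify a feasible $y^*$ with neutral state $\tilde s=2$, and we let $r$ be the indicator of its support $\cE^*$. Then $\Rrel=1$. Any optimal $y$ is supported on $\cE^*$, so it satisfies $y=\bar yM$ and $\bar y\Phi=\bar y$. Hence $y^*$ is the unique optimum whenever no $\lambda_i$ equals $1$. We compute $\Phi$ on $H$ from the identity
\begin{equation}\label{eq:basis}
(\delta_s-\delta_{\tilde s})\Phi=P((s,a_s),\cdot)-P((\tilde s,a_s),\cdot),\qquad s\ne\tilde s.
\end{equation}
Below, $P_0$ and $P_1$ are the transition matrices of the two actions.

\textbf{The three-state example.} Let $\alpha=1/2$ and
\[
P_1=\frac1{10}\begin{pmatrix}1&3&6\\8&1&1\\1&8&1\end{pmatrix},\qquad
P_0=\frac1{10}\begin{pmatrix}1&8&1\\1&1&8\\6&3&1\end{pmatrix}.
\]
Take $y^*(1,1)=y^*(3,0)=3/8$ and $y^*(2,1)=y^*(2,0)=1/8$. In the basis of \eqref{eq:basis}, $\Phi$ is $\frac1{10}\left(\begin{smallmatrix}-7&5\\5&-7\end{smallmatrix}\right)$. Its eigenvalues $-6/5$ and $-1/5$ are multiplicatively independent, so Assumption~\ref{as:dio} holds by Remark~\ref{rem:baker}.

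The vectors $u_1P=(7,5,-12)/10$ and $u_3P=(-12,5,7)/10$ span $H$, and $\Phi$ multiplies their sum by $-1/5$. The cone in Assumption~\ref{as:ctrl} therefore contains the negatives of both vectors, and so equals $H$.

The vector $\xi=(1,0,-1)^\top$ has eigenvalue $-6/5$, and
\[
\sum_ey^*(e)\operatorname{Var}_{P(e,\cdot)}(\xi)=\tfrac34\cdot0.45+\tfrac14\cdot0.41=0.44=(6/5)^2-1.
\]
Suppose $\RLP_k(N)=\Rrel$ with $k\ge2$. Then $q_1=y^*$ at an optimum, and Lemma~\ref{lem:second} gives $\langle J\xi,J\xi\rangle=-1/N$. Since $\sum_s\mu^*(s)\xi(s)^2=3/4$, the mean of $\xi(s_1)\xi(s_2)$ under $q_2$ is $-7/(4(N-1))$. The mean of $(\sum_{i\le k}\xi(s_i))^2$ under $q_k$ is therefore
\[
\frac{3k}4-\frac{7k(k-1)}{4(N-1)}.
\]
This must be nonnegative, so $k\le1+\frac37(N-1)$. This proves part (a).

\textbf{The four-state example.} Let
\[
P_1=\frac1{20}\begin{pmatrix}16&2&1&1\\3&3&13&1\\5&5&5&5\\5&5&5&5\end{pmatrix},\qquad
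P_0=\frac1{20}\begin{pmatrix}5&5&5&5\\13&3&3&1\\1&2&16&1\\1&1&1&17\end{pmatrix}.
\]
Let $y^*$ be the stationary law of the single-arm policy that activates states $1,2,3,4$ with probabilities $1,\frac12,0,0$. Let $\alpha=y^*a$, which is rational. In the basis of \eqref{eq:basis}, $\Phi$ is
\[
\frac1{20}\begin{pmatrix}13&-12&0\\-12&13&0\\-12&-2&16\end{pmatrix},\qquad\text{with eigenvalues }\frac54,\ \frac1{20},\ \frac45.
\]
The optimum is unique and non-degenerate, one eigenvalue is unstable, and none has modulus $1$. The kernel is positive, which implies the noise condition of \cite{HXCW}, as proved there. So this RB is regular unstable.

Up to additive constants, the eigenvectors for $5/4$ and $4/5$ are $\xi=(1,0,-1,-10/9)^\top$ and $\xi'=(0,0,0,1)^\top$. State $4$ is the unique minimizer of $\xi$, so $\operatorname{Cov}_{P(e,\cdot)}(\xi,\xi')<0$ for every $e$. If level $2$ had a feasible point with $q_1=y^*$, the left side in Lemma~\ref{lem:second} would be zero and the right side negative. Hence $\RLP_2(N)<\Rrel$, which proves part (b). \qed

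\section{Conclusion}\label{sec:conclusion}

The $\Omega(1/\sqrt N)$ gap caused by local instability persists far beyond Whittle's relaxation. For almost every arm, the LP hierarchy makes no progress until its level is linear in $N$. For almost every locally unstable arm, polynomial value functions need degree $\Theta(\sqrt N)$ to recover a constant fraction of the gap.

Two questions remain open. We have not determined the best constant $c$ in Theorem~\ref{thm:lp}; in the three-state example it is at most $3/7$. Also, without local controllability we have located the threshold degree, but we have not proved the rate $O(d/N)$ below it.

\appendix
\section{Genericity of the assumptions (Proof of Proposition~\ref{prop:generic})}\label{app}

Almost every kernel is positive, so assume $\pmin>0$.

\textbf{Non-degeneracy.} Every feasible $y$ has $\bar y=yP>0$. The equality constraints of \eqref{eq:LP} have rank at most $n+1$, so a vertex has either $n$ or $n+1$ positive entries. In the second case, Assumption~\ref{as:nd} holds.

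In the first case, some deterministic single-arm policy has stationary activation probability exactly $\alpha$. This policy uses both actions, since $0<\alpha<1$. Its activation probability is a rational function of $P$, and it is not constant, as one sees from kernels whose rows are all equal. It therefore equals $\alpha$ only on a null set. There are finitely many such policies.

\textbf{Diophantine spectrum.} Fix one of the finitely many choices of $\tilde s$ and $(a_s)_{s\ne\tilde s}$. By \eqref{eq:basis}, the map $P\mapsto\Phi|_H$ extends to an affine surjection onto the real $(n-1)\times(n-1)$ matrices. It thus suffices to show that almost every real matrix satisfies Assumption~\ref{as:dio}.

Almost every matrix has distinct nonzero eigenvalues. Near such a matrix, record the log-modulus of each real eigenvalue, and the log-modulus and argument of one member of each conjugate pair. This map to $\R^{n-1}$ is a submersion, as the real block-diagonal form shows, so preimages of null sets are null.

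In these coordinates, $\lambda^m=\pm\exp(A_m+iB_m)$, where $A_m$ and $B_m$ are linear forms with integer coefficients. For $m\ne0$, they are not both zero. For $\epsilon\le1/2$, the inequality $|\lambda^m-1|<\epsilon$ forces $|A_m|\le C\epsilon$ and $\operatorname{dist}(B_m,\pi\Z)\le C\epsilon$. Integrate first over a coordinate with a nonzero coefficient. This shows that, within a fixed bounded box, the inequality holds on a set of measure at most $C\epsilon$, uniformly in $m$.

Now take $\epsilon=c_1\|m\|^{-n}$ and sum over $m\in\Z^{n-1}\setminus\{0\}$. The sum converges, so the bound in Assumption~\ref{as:dio} with constants $c_1$ and $\tau=n$ fails on a subset of the box of measure at most $Cc_1$. Letting $c_1\to0$ completes the proof. \qed

\end{document}
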